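# Aligning Representations by Semidefinite Programming: The Noise Threshold for Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Procrustes problem one observes $n$ noisy copies $O_iA+\sigma E_i$ of a matrix $A\in\mathbb R^{d\times m}$, each in its own unknown orthogonal frame. The semidefinite relaxation of the maximum likelihood estimator often has a solution of rank $d$, in which case it computes that estimator exactly. Explaining this rank recovery is an open problem of Bandeira, Khoo and Singer (2014). We determine its threshold: for every fixed $A$ of rank $d<m$, as $n\to\infty$, the transition occurs at
$$\sigma=\frac{\sigma_d(A)}{\sqrt{2\log\log n}} .$$
For arbitrary $n,d,m$ we prove rank recovery when $\sigma_d(A)^2/\sigma^2\gtrsim L+\sqrt{mL/n}$, where $L=d+\log(m\wedge n)+\log\log n$. This removes a factor $d$, and all dependence on the condition number, from the best previous guarantee. We also raise the admissible noise level in orthogonal group synchronization by a factor $\sqrt d$. The analysis starts from an idea of Cella, Lounici and Pontil (2022): the optimality conditions of a trace-regularized estimator bound its rank, so its range can be frozen and reused on independent data.

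## 1 Introduction

Many procedures determine a representation only up to an orthogonal change of coordinates. Several such estimates must be aligned before they can be combined, which is the generalized Procrustes problem (Gower, 1975). Its maximum likelihood estimator solves a nonconvex program over $n$ orthogonal matrices. Bandeira, Khoo and Singer (2014) observed that the natural semidefinite relaxation solves this program exactly up to a substantial noise level, although the estimator itself differs from the truth. They posed the explanation of this behaviour as an open problem.

Let $a=\sigma_d(A)/\sigma$, and let $\kappa$ be the condition number of $A$. The strongest guarantee we know of is due to Ling (2023), who proved rank recovery when
$$a^2\gtrsim \mathrm{poly}(\kappa)\; d\,\big(d+\log n+m/n\big). \tag{1}$$
This leaves open where the threshold lies, and whether the factors $\kappa$, $d$ and $\log n$ are needed.

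**Contributions.** First, we replace (1) by $a^2\gtrsim L+\sqrt{mL/n}$, with $L=d+\log(m\wedge n)+\log\log n$ (Theorems 1 and 3). Second, we prove a converse (Theorem 4). Together these give the sharp threshold $a^2=2\log\log n$ for fixed $A$, and the order $d+\log\log n$ over a range of growing dimensions (Corollary 1). Third, we prove rank recovery in orthogonal group synchronization for $\sigma\lesssim\sqrt{n/(d+\log n)}$ (Theorem 2).

**Literature Review.** In phase synchronization, rank recovery was proved for $\sigma\lesssim n^{1/4}$ by Bandeira, Boumal and Singer (2017), and for $\sigma\lesssim\sqrt{n/\log n}$ by Zhong and Boumal (2018). For the orthogonal group, Ling (2022) reached $\sigma\lesssim\sqrt{n/(d(d+\log n))}$. The last two works, like Ling (2023), track a nonconvex iteration by leave-one-out arguments and show that every block of a dual certificate is well conditioned. Below $a^2\asymp\log n$ the noise in some blocks is as large as the signal, and a different argument is needed.

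Our starting point comes from meta-learning. Cella, Lounici and Pontil (2022) bound the rank of a trace-norm estimator through its optimality conditions. They then treat its range as a fixed low-dimensional representation for an independent task. We apply these two steps to an auxiliary trace-regularized program, with held-out noise in the role of the new task. Related bounds on support size and rank appear in Belloni and Chernozhukov (2013) and McRae (2024).

Three other ingredients have precedents. Holding out one direction for each point of a net follows the virtual sequences of Stöger and Zhu (2024). Formula (6) below is the known link with Bures–Wasserstein barycenters (Bhatia, Jain and Lim, 2019). Our converse studies an inverse Gaussian matrix through the distance of one row to the others, as in Sankar, Spielman and Teng (2006).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and trace norms. Singular values $\sigma_j$ are in decreasing order, and $|H|=(HH^\top)^{1/2}$. A matrix $S$ with $nd$ rows is split into blocks $S_1,\dots,S_n$ of $d$ rows. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. Optimizers and eigenspaces are chosen as measurable functions of the data that define them.

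We use the operator monotonicity of the square root and two standard bounds (Vershynin, 2018). A $p\times q$ standard Gaussian matrix $Z$ satisfies each of the following with probability at least $1-e^{-x}$:
$$\|Z\|\le\sqrt p+\sqrt q+\sqrt{2x},\qquad \|ZZ^\top-qI\|\le C\big(\sqrt{q(p+x)}+p+x\big). \tag{2}$$

## 2 Problem Setting

We first describe the observations, and then the relaxation and its optimality conditions.

### 2.1 Noisy Copies of a Shared Representation

**Assumption 1.** Let $n\ge3$ and $m>d\ge1$. We observe $A_i=O_iA+\sigma E_i$ for $i=1,\dots,n$. Here $A\in\mathbb R^{d\times m}$ has rank $d$, the $O_i$ are orthogonal, $\sigma>0$, and the $E_i$ are independent standard Gaussian matrices.

This assumption is in force for all results on the Procrustes problem. Set $a_j=\sigma_j(A)/\sigma$, $a=a_d$ and $\Sigma=\mathrm{diag}(a_1,\dots,a_d)$.

### 2.2 The Semidefinite Relaxation

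Let $D\in\mathbb R^{nd\times m}$ have blocks $A_i$. The maximum likelihood estimator maximizes $\|\sum_iS_i^\top A_i\|_F^2$ over orthogonal matrices $S_i$. Its relaxation is
$$\max\big\{\langle DD^\top,X\rangle:\ X\succeq0,\ X_{ii}=I_d\ \text{ for all } i\big\}. \tag{3}$$
Every feasible $X$ has rank at least $d$. Those of rank $d$ are exactly the matrices $SS^\top$ with orthogonal blocks $S_i$.

We say that *rank recovery* holds if every solution of (3) has rank $d$. The solution is then unique. Indeed, two solutions have the same range because their midpoint has rank $d$, and the constraint $X_{11}=I_d$ forces them to coincide.

The ranks of the solutions are unchanged if we rescale the data, multiply each $A_i$ on the left by an orthogonal matrix, or multiply all of them on the right by a common one. We therefore assume
$$A_i=[\,B_i\ \ G_i\,],\qquad B_i=\Sigma+W_i,$$
where $W_i\in\mathbb R^{d\times d}$ and $G_i\in\mathbb R^{d\times(m-d)}$ are independent and standard Gaussian. Stacking blocks gives $D=[B\ G]$.

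**Optimality Conditions.** Program (3) is strictly feasible. Hence there is a block diagonal $\Lambda\succeq DD^\top$ such that $(\Lambda-DD^\top)X=0$ for every solution $X$. Write a solution as $X=SS^\top$ and put $Q=D^\top S$. Then $\Lambda_iS_i=A_iQ$, and $\Lambda_i\succeq A_iA_i^\top\succ0$ almost surely. It follows that
$$\Lambda_i=|A_iQ|,\qquad \sum_{i=1}^nA_i^\top\Lambda_i^{-1}A_i\preceq I_m. \tag{4}$$
If $\Lambda-GG^\top\succ0$, the kernel of $\Lambda-GG^\top-BB^\top$ has dimension at most $d$. Thus
$$\Big\|\sum_{i=1}^nG_i^\top\Lambda_i^{-1}G_i\Big\|<1\quad\Longrightarrow\quad\text{rank recovery}. \tag{5}$$

Unless stated otherwise, $S$ has $nd$ columns. We have $\|D^\top S\|_F^2=\max_{Q'}\{2\langle DQ',S\rangle-\|Q'\|_F^2\}$. Maximizing first over $S$ shows that $Q$ maximizes
$$F(Q')=2\sum_{i=1}^n\|A_iQ'\|_*-\|Q'\|_F^2,\qquad Q'\in\mathbb R^{m\times nd}. \tag{6}$$

## 3 A Trace-Regularized Solution

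The three lemmas of this section are deterministic. Let $Y=BB^\top+N$, where $B\in\mathbb R^{nd\times d}$ and $N$ is symmetric. For $\theta>0$, consider
$$\max_{X\in\mathcal F}\ f(X),\qquad f(X)=\langle Y,X\rangle-\theta\operatorname{tr}X,\qquad\mathcal F=\{X\succeq0:\ X_{ii}\preceq I_d\ \text{ for all } i\}. \tag{7}$$
Every $SS^\top\in\mathcal F$ satisfies $\|S_i\|\le1$ and $\|S\|\le\sqrt n$.

By strict feasibility, there is a block diagonal $\Gamma$ such that every solution $X$ satisfies
$$\Gamma\succeq\theta I,\qquad\Gamma\succeq Y,\qquad(\Gamma-Y)X=0,\qquad(\Gamma_i-\theta I)(I-X_{ii})=0 .$$
Let $\Pi$ project onto the span of $d$ orthonormal eigenvectors of $\Gamma-Y$ with the smallest eigenvalues. We call $\Pi$ the *representation learned from $Y$*. In this section $X=SS^\top$ denotes a solution of (7), and $H_i=(YS)_i$.

**Lemma 1 (Rank control).** *Let $\theta\ge2\|N\|$. Every $X'=S'S'^\top\in\mathcal F$ satisfies*
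$$\frac\theta2\|(I-\Pi)S'\|_F^2\le f(X)-f(X'). \tag{8}$$
*In particular $S=\Pi S$, so every solution has rank at most $d$. Moreover $\Gamma_i\preceq|H_i|+\theta I$, and $X_{ii}=I$ whenever $\sigma_d(H_i)\ge\theta$.*

*Proof.* The optimality conditions give
$$f(X)-f(X')=\langle\Gamma-Y,X'\rangle+\sum_i\langle\Gamma_i-\theta I,\,I-X'_{ii}\rangle\ge\langle\Gamma-Y,X'\rangle .$$
The positive semidefinite matrix $\Gamma-Y$ dominates $\frac\theta2I-BB^\top$, so at most $d$ of its eigenvalues are below $\theta/2$. Hence $\Gamma-Y\succeq\frac\theta2(I-\Pi)$, which proves (8).

Next, $\Gamma_i$ and $X_{ii}$ commute, and $H_i=\Gamma_iS_i$ gives $|H_i|^2=\Gamma_iX_{ii}\Gamma_i$. Take a common eigenvector, with eigenvalues $\gamma$ and $x$ respectively. If $x=1$, the eigenvalue of $|H_i|$ is $\gamma$. If $x<1$, then $\gamma=\theta$ and the eigenvalue of $|H_i|$ is $\theta\sqrt x<\theta$. Both remaining claims follow. ∎

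**Lemma 2 (Active constraints).** *Let $\theta=na^2/100\ge2\|N\|$. Call block $i$ good if $\sigma_d(B_i)\ge a/2$ and $\|(NS)_i\|\le\theta$. If at least $n/2$ blocks are good, then $X_{ii}=I$ for every good block.*

*Proof.* Put $P=B^\top S$, so that $H_i=B_iP+(NS)_i$. Since $\Gamma+\theta I\succeq BB^\top$,
$$\sum_iB_i^\top(\Gamma_i+\theta I)^{-1}B_i\preceq I .$$
Fix a unit vector $u\in\mathbb R^d$. For a good block let $y_i=B_i^{-\top}u$, so $\|y_i\|\le2/a$. By Lemma 1,
$$y_i^\top(\Gamma_i+\theta I)y_i\le\|y_i\|\,\|H_i^\top y_i\|+2\theta\|y_i\|^2\le\frac2a\|P^\top u\|+\frac{12\theta}{a^2}.$$
Since $\langle y_i,B_iu\rangle=1$, Cauchy–Schwarz shows that $u^\top B_i^\top(\Gamma_i+\theta I)^{-1}B_iu$ is at least the reciprocal of this bound. Summing over good blocks gives $n/2\le2\|P^\top u\|/a+0.12n$.

Thus $\sigma_d(P)\ge0.19na$. Every good block has $\sigma_d(H_i)\ge0.095na^2-\theta\ge\theta$, and Lemma 1 applies. ∎

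### 3.1 Bounding the Noise in Each Block

To use Lemma 2 we must bound $(NS)_i$, although $S$ depends on $N$. We learn the representation with one row of the noise held out. That row then enters mainly through its projection on $d$ directions.

**Lemma 3 (Transfer).** *Let $\theta\ge2\|N\|$, and let $e\in\mathbb R^{nd}$ be a unit vector supported on one block. Put*
$$N'=(I-ee^\top)N(I-ee^\top),\qquad g=Ne-\tfrac12(e^\top Ne)e,$$
*and let $\Pi'$ be the representation learned from $BB^\top+N'$. Then*
$$\|S^\top Ne\|\le3\sqrt n\,\|\Pi'g\|+3\|N\| .$$

*Proof.* Let $f'$ and $X'=S'S'^\top$ be the objective and a solution of the held-out problem. Lemma 1 applies to it, because $\|N'\|\le\|N\|$. Set $x=\|S^\top g\|$ and $y=\sqrt n\|\Pi'g\|$. Since $S'=\Pi'S'$, we have $\|S'^\top g\|\le y$.

Now $N-N'=eg^\top+ge^\top$, while $\|S^\top e\|$ and $\|S'^\top e\|$ are at most one. By (8) and the optimality of $X$,
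$$\frac\theta2\|(I-\Pi')S\|_F^2\le f'(X')-f'(X)\le\langle N-N',X-X'\rangle\le2(x+y).$$
Therefore
$$x\le y+\|g\|\sqrt{4(x+y)/\theta}\le y+\frac{x+y}2+\frac{2\|g\|^2}\theta .$$
As $\|g\|\le\|N\|\le\theta/2$, this gives $x\le3y+2\|N\|$. Finally, $\|S^\top Ne\|\le x+\|N\|/2$. ∎

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $\delta\in(0,1)$ and $L_0=d+\log(n/\delta)$. If*
$$a^2\ge C_1\big(L_0+\sqrt{mL_0/n}\big),$$
*then rank recovery holds with probability at least $1-\delta$.*

*Proof.* Take $N=GG^\top-(m-d)I$ and $\theta=na^2/100$. On the feasible set of (3), the objectives of (3) and (7) differ by a constant. Suppose a solution of (7) has $X_{ii}=I$ for all $i$. Then every solution of (3) solves (7), and Lemma 1 gives rank recovery. By Lemma 2, it suffices to show that $2\|N\|\le\theta$ and that all blocks are good.

In each block, take a $1/2$-net of the unit sphere with at most $5^d$ points. For a net point $e$, put $\alpha=G^\top e$ and $G'=(I-ee^\top)G$. Then
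$$g=G'\alpha+\tfrac12\big(\|\alpha\|^2-(m-d)\big)e .$$
The projection $\Pi'$ is a function of $(B,G')$, which is independent of the standard Gaussian vector $\alpha$. Also, $\Pi'G'$ has rank at most $d$ and norm at most $\|G\|$.

Apply (2) with $x=5L_0$ and take a union bound over at most $4n5^d$ events. With probability at least $1-\delta$, for all blocks and all net points,
$$\|W_i\|\le C\sqrt{L_0},\qquad\|G\|\le C\big(\sqrt m+\sqrt{nL_0}\big),\qquad\|N\|\le C\big(\sqrt{mnL_0}+nL_0\big),$$
$$\|\Pi'g\|\le C\|G\|\sqrt{L_0}+C\big(\sqrt{mL_0}+L_0\big).$$
For large $C_1$, this gives $\sigma_d(B_i)\ge a/2$ and $2\|N\|\le\theta$. Lemma 3 and the net then give
$$\max_i\|(NS)_i\|\le Cn\big(L_0+\sqrt{mL_0/n}\big)\le\theta. \qquad ∎$$

In orthogonal group synchronization one observes $Y_{ij}=Y_{ji}^\top=O_iO_j^\top+\sigma Z_{ij}$ for $i<j$, with independent standard Gaussian $d\times d$ matrices $Z_{ij}$. The relaxation is (3) with $Y$ in place of $DD^\top$. The diagonal blocks of $Y$ do not affect its solutions.

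**Theorem 2 (Synchronization).** *If $\sigma\le c\sqrt{n/(d+\log(n/\delta))}$, then with probability at least $1-\delta$ this relaxation has a unique solution, and its rank is $d$.*

*Proof.* Let $B$ have blocks $O_i$. Choose the diagonal blocks so that $Y=BB^\top+N$, where $N/\sigma$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance one. In Lemma 3, $g$ is then independent of $N'$, and is centered Gaussian with covariance at most $\sigma^2I$.

With probability at least $1-\delta$ we therefore have $\|N\|\le C\sigma\sqrt{nL_0}$, and $\|\Pi'g\|\le C\sigma\sqrt{L_0}$ at all net points. Conclude as in Theorem 1, with $a=1$ and $\theta=n/100$. ∎

## 4 Locating the Threshold

When $a^2$ is much smaller than $\log n$, we can no longer require every block to be good. Criterion (5) tolerates nearly singular multipliers $\Lambda_i$, provided their total contribution is small. From now on, $S$, $Q$ and $\Lambda$ refer to the original program (3).

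### 4.1 Controlling the Weak Blocks

Write $Q=\binom PR$, where $P=B^\top S$ and $R=G^\top S$. Define the deterministic compact set
$$\mathcal Q=\Big\{\tbinom PR\in\mathbb R^{m\times nd}:\ PP^\top\preceq4n^2\Sigma^2,\ \ \sigma_j(P)\ge\frac{na_j}5\ \text{ for } j\le d,\ \ \|R\|_F\le\frac n{\sqrt m}\Big\}.$$
We measure the noise in block $i$ by
$$\xi_i=\big(\|W_i\|^2+\|G_i\|_F^2/m\big)^{1/2}.$$
On $\mathcal Q$ we have $\|G_iR\|\le n\xi_i$. The next two lemmas are proved in the appendix.

**Lemma 4 (Coarse estimate).** *Suppose that $m\le n$ and $C(d+\log m)\le a^2\le4C_1\log n$, with $C$ large enough. With probability at least $1-e^{-ca^2}$, we have $\|G\|^2\le9nd$ and $Q\in\mathcal Q$.*

**Lemma 5 (Small multipliers).** *Let $\varepsilon\in(0,1/2]$ and $a^2\ge C_\varepsilon d$. For every $i$, every $t\ge a/2$ and every $\tau>0$,*
$$\mathbb P\big(Q\in\mathcal Q,\ \ t<\xi_i\le2t,\ \ \lambda_{\min}(\Lambda_i)\le\tau na^2\big)\le(1\wedge\tau)\,e^{-(1-\varepsilon)t^2/2}.$$

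The bound is linear in $\tau$ at every scale, despite the dependence between $Q$ and $A_i$. This linearity produces the iterated logarithm.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $m\le n$. If*
$$a^2\ge(2+\varepsilon)\log\log n+C_\varepsilon\big(d+\log(m/\delta)\big),$$
*then rank recovery holds with probability at least $1-\delta$.*

*Proof.* If $a^2\ge2C_1(d+\log(n/\delta))$, Theorem 1 applies. Otherwise, taking $C_\varepsilon\ge4C_1$ gives $a^2\le4C_1\log n$, so Lemma 4 applies. Choose $\eta\in(0,1/2]$, depending only on $\varepsilon$, such that $(1-\eta)^3(2+\varepsilon)\ge2$. We verify (5) on the event of Lemma 4.

*Blocks with $\xi_i\le(1-\eta)a$.* By (4),
$$\lambda_{\min}(\Lambda_i)=\sigma_d(B_iP+G_iR)\ge(a-\xi_i)\frac{na}5-n\xi_i\ge\frac{\eta na^2}{10}.$$
Together, these blocks contribute at most $10\|G\|^2/(\eta na^2)\le90d/(\eta a^2)\le1/4$ to the norm in (5).

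*The remaining blocks.* The second relation in (4) bounds each contribution by one. Hence
$$\|G_i^\top\Lambda_i^{-1}G_i\|\le\min\big\{1,\ m\xi_i^2/\lambda_{\min}(\Lambda_i)\big\}.$$
For $j\ge0$, put $t_j=2^j(1-\eta)a$ and $h_j=4mt_j^2/(na^2)$. Then $1/n\le h_j\le4^{j+1}m/n$. By Lemma 5,
$$
\begin{aligned}
\mathbb E\Big[\|G_i^\top\Lambda_i^{-1}G_i\|\,\mathbf 1\{Q\in\mathcal Q,\ t_j<\xi_i\le2t_j\}\Big]
&\le e^{-(1-\eta)t_j^2/2}\int_0^1\Big(1\wedge\frac{h_j}x\Big)dx\\
&\le e^{-(1-\eta)t_j^2/2}\,h_j\,(1+\log n).
\end{aligned}
$$
Sum over $i$ and $j$, and apply Markov's inequality. The probability that $Q\in\mathcal Q$ and these blocks contribute more than $1/2$ is at most
$$Cm\,(\log n)\,e^{-(1-\eta)^3a^2/2}.$$
For large $C_\varepsilon$, this quantity and the failure probability in Lemma 4 are each at most $\delta/2$. ∎

### 4.2 The Threshold for Rank Recovery

The factor $\log n$ in the last proof reflects a real divergence, as the following converse shows. Its proof is in Appendix C.

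**Theorem 4.** *Let $n\ge C$ and $m\le n^{1/10}$, with $C$ large enough. Suppose that*
$$\text{(a)}\ \ a_1^2\le d/8\qquad\text{or}\qquad\text{(b)}\ \ e^{-a^2/2}\log n\ge C\big(a_1+\sqrt d\big).$$
*Then, with probability at least $1-e^{-n^{1/3}}$, no solution of (3) has rank $d$.*

Combining these results gives our main statement.

**Corollary 1.**

1. *Let $\delta\in(0,1)$ and $L=d+\log\big((m\wedge n)(\log n)/\delta\big)$. If $a^2\ge C(L+\sqrt{mL/n})$, rank recovery holds with probability at least $1-\delta$.*

2. *Fix $A$ and $\varepsilon\in(0,1)$, let $n\to\infty$, and put $\sigma_n^*=\sigma_d(A)/\sqrt{2\log\log n}$. If $\sigma\le(1-\varepsilon)\sigma_n^*$, rank recovery holds with probability tending to one. If $\sigma\ge(1+\varepsilon)\sigma_n^*$, then with probability tending to one no solution has rank $d$.*

3. *Let $n\to\infty$ with $\kappa=O(1)$, $m\le n^{1/10}$ and $\log m=O(d+\log\log n)$. The same two conclusions hold for $a^2\ge C'(d+\log\log n)$ and for $a^2\le c'(d+\log\log n)$, respectively. The constants $c',C'>0$ depend only on the two implied constants.*

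**Result Discussion.** Part 2 identifies the noise level at which the phenomenon of Bandeira, Khoo and Singer stops. It tends to zero, so no fixed positive noise level is tolerated for all $n$. The decay is very slow: $\sqrt{2\log\log n}$ moves from about $1.75$ to about $2.29$ as $n$ goes from $10^2$ to $10^6$.

Compared with (1), part 1 has no condition number and no outer factor $d$, and it grows with $\sqrt m$ instead of $m$. Part 3 shows that the remaining linear dependence on $d$ is necessary.

*Proof.* For part 1, use Theorem 1 if $m\ge n$ and Theorem 3 otherwise. The positive claims in parts 2 and 3 follow from Theorem 3 with $\delta=1/\log\log n$.

For the negative claim in part 2, $e^{-a^2/2}\log n$ is at least a fixed positive power of $\log n$, while $a_1\le\kappa\sqrt{2\log\log n}$. Thus condition (b) of Theorem 4 holds for large $n$.

For the negative claim in part 3, take $c'$ small. Condition (a) holds when $d\ge\log\log n$, and condition (b) holds for large $n$ otherwise. ∎

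## 5 Conclusions

For a fixed configuration, the Procrustes relaxation is exact up to the noise level $\sigma_d(A)/\sqrt{2\log\log n}$ and fails beyond it. In all dimensions, our sufficient condition involves only the smallest singular value of $A$. Both positive results rest on a trace-regularized program whose optimality conditions confine its solutions to a $d$-dimensional subspace.

Our converse does not cover every regime. We have not proved that the terms $\log(m\wedge n)$ and $\sqrt{mL/n}$ are necessary, and we give no converse to Theorem 2.

# Appendix

- Appendix A proves Lemma 4, using a representation learned without $G$.
- Appendix B proves Lemma 5, by deleting one row in a randomly chosen direction.
- Appendix C proves Theorem 4.

## A Proof of Lemma 4

Let $X^0$ be a solution of (7) with $N=0$ and $\theta=na^2/100$, and let $\Pi^0$ be the learned representation. Both are independent of $G$. Let $k$ be the number of blocks with $\|W_i\|>a/2$.

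By (2), $\mathbb Ek\le ne^{-a^2/32}$. Also $\mathbb E\|\Pi^0G\|_F^2\le md$. The assumptions give $n\ge e^{a^2/(4C_1)}$ and $m\le e^{a^2/C}$. By Markov's inequality and (2), with probability at least $1-e^{-ca^2}$,
$$k\le\frac n{200m^3},\qquad\|\Pi^0G\|_F^2\le\frac n{8m},\qquad\|[W\ G]\|\le3\sqrt{nd}.$$
We check the three conditions defining $\mathcal Q$ on this event.

**The bound on $R$.** By Lemma 2, all but at most $k$ diagonal blocks of $X^0$ equal $I$. Adding the block diagonal matrix with blocks $I-X^0_{ii}\succeq0$ makes $X^0$ feasible for (3). The solution $X=SS^\top$ of (3) therefore satisfies
$$\langle BB^\top,X\rangle+\|R\|_F^2\ge\langle BB^\top,X^0\rangle,\qquad\operatorname{tr}X-\operatorname{tr}X^0\le kd .$$
Inequality (8) gives $\|(I-\Pi^0)S\|_F^2\le2\|R\|_F^2/\theta+2kd$. Splitting $R=G^\top\Pi^0S+G^\top(I-\Pi^0)S$, we obtain
$$\|R\|_F^2\le2n\|\Pi^0G\|_F^2+18nd\big(2\|R\|_F^2/\theta+2kd\big).$$
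Since $36nd/\theta\le1/2$,
$$\|R\|_F^2\le4n\|\Pi^0G\|_F^2+72nd^2k\le n^2/m .$$

**The upper bound on $P$.** For $u\in\mathbb R^d$,
$$\|P^\top u\|\le\sqrt n\,\|Bu\|\le n\|\Sigma u\|+3n\sqrt d\,\|u\|\le2n\|\Sigma u\| .$$

**The lower bound on $P$.** We have $\sum_i\|G_iR\|^2\le\|G\|^2\|R\|_F^2\le9n^3$. Hence at least $n-k-n/4\ge n/2$ blocks satisfy both $\|W_i\|\le a/2$ and $\|G_iR\|\le6n$.

Let $u$ be a unit vector supported on the first $j$ coordinates. For such a block, put $y_i=B_i^{-\top}u$. The identity $y_i+\Sigma^{-1}W_i^\top y_i=\Sigma^{-1}u$ gives $\|y_i\|\le2/a_j$. By (4),
$$y_i^\top\Lambda_iy_i\le\|y_i\|\,\|Q^\top A_i^\top y_i\|\le\frac{2\|P^\top u\|}{a_j}+\frac{24n}{a^2}.$$
Relation (4) also gives $\sum_iB_i^\top\Lambda_i^{-1}B_i\preceq I$. As in Lemma 2, Cauchy–Schwarz shows that the right side of the last display is at least $n/2$. Hence $\|P^\top u\|\ge na_j/5$ on a subspace of dimension $j$, so $\sigma_j(P)\ge na_j/5$. ∎

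## B Proof of Lemma 5

Put $\beta=(1-\varepsilon/2)/2$. The first bound in (2) gives $\mathbb Ee^{\beta\|W_i\|^2}\le e^{C_\varepsilon d}$, since $\beta<1/2$. Also $\mathbb Ee^{\beta\|G_i\|_F^2/m}\le(1-1/m)^{-md/2}\le2^d$. Thus
$$\mathbb Ee^{\beta\xi_i^2}\le e^{C_\varepsilon d}. \tag{9}$$
For $\tau\ge1$, the lemma follows from (9) and Markov's inequality.

Assume now that $\tau<1$. Let $\mathcal E$ be the event in the statement, and put $s=\tau na^2$ and $M=2t/a\ge1$. Write $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. We show that on $\mathcal E$ the form $v^\top\Lambda_iv$ is small for many directions $v$, while this is unlikely for each fixed $v$.

**Step 1: an upper bound.** We claim that if $\xi_i\le Ma$, then
$$|A_i\widetilde Q|\preceq20M^2n\Sigma^2\qquad\text{for every }\widetilde Q\in\mathcal Q. \tag{10}$$
Indeed, $\Sigma^2\preceq2B_i^\top B_i+2\xi_i^2I$, so
$$|A_i\widetilde Q|^2\preceq8n^2B_i\Sigma^2B_i^\top+2n^2\xi_i^2I\preceq16n^2\big(B_iB_i^\top+M^2a^2I\big)^2 .$$
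Take square roots, then use $B_iB_i^\top\preceq2\Sigma^2+2M^2a^2I$ and $a^2I\preceq\Sigma^2$.

**Step 2: many directions are weak.** Work on $\mathcal E$. Let $v_0$ be a unit eigenvector for the smallest eigenvalue of $\Lambda_i$. Then $\|Q^\top A_i^\top v_0\|\le s$, and so
$$a\le\|\Sigma v_0\|\le\|B_i^\top v_0\|+\xi_i\le\frac{5(s+n\xi_i)}{na}+\xi_i\le11Ma .$$
Consider $x=rv_0+\Sigma^{-1}h$, with $r\in[2,3]$ and $\|h\|\le\sqrt\tau\,a/M$. We have $\|x\|\ge1$, and (10) gives
$$x^\top\Lambda_ix\le18s+40M^2n\|h\|^2\le58s=:s' .$$
The corresponding points $\Sigma x$ lie in the ball of radius $34Ma$. They cover a cylinder of length $a$ and radius $\sqrt\tau\,a/M$.

Draw $b$ uniformly from this ball, independently of the data, and set $v=\Sigma^{-1}b/\|\Sigma^{-1}b\|$. Since $\omega_d\le2\omega_{d-1}$, comparing volumes gives, on $\mathcal E$,
$$\mathbb P_b\big(v^\top\Lambda_iv\le s'\big)\ge(CM^2)^{-d}\,\tau^{(d-1)/2}. \tag{11}$$

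**Step 3: deleting one row.** Fix a unit vector $v$ and define
$$\gamma(\widetilde Q)=\|A_i\widetilde Q\|_*-\|(I-vv^\top)A_i\widetilde Q\|_* .$$
Let $Q'=\binom{P'}{R'}$ maximize $F-2\gamma$ over $\mathcal Q$. This objective involves $A_i$ only through $(I-vv^\top)A_i$.

If $Q\in\mathcal Q$, then $F(Q)\ge F(Q')$ by (6), while $(F-2\gamma)(Q')\ge(F-2\gamma)(Q)$. Hence $\gamma(Q')\le\gamma(Q)$. Moreover $\|A_iQ\|_*=\operatorname{tr}\Lambda_i$, and
$$\|(I-vv^\top)A_iQ\|_*\ge\langle(I-vv^\top)A_iQ,S_i\rangle=\operatorname{tr}\Lambda_i-v^\top\Lambda_iv .$$
Consequently, $\gamma(Q')\le s'$ on the event $\mathcal E_v=\mathcal E\cap\{v^\top\Lambda_iv\le s'\}$.

Define
$$K=\big(Q'^\top A_i^\top(I-vv^\top)A_iQ'\big)^{1/2},\qquad z=Q'^\top A_i^\top v,\qquad\Delta=(K^2+zz^\top)^{1/2}-K .$$
Then $\Delta\succeq0$, $\operatorname{tr}\Delta=\gamma(Q')$ and $zz^\top=K\Delta+\Delta K+\Delta^2$. On $\mathcal E_v$ we have $\Delta^2\preceq s'\Delta$. In an eigenbasis of $K$, this gives $z_j^2\le(2K_{jj}+s')\Delta_{jj}$. Dividing and summing over $j$,
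$$z^\top(2K+s'I)^{-1}z\le s'. \tag{12}$$
The matrix $K$ has rank at most $d-1$. By (10), on $\mathcal E_v$ it also satisfies
$$\sigma_j(K)\le\sigma_j(A_iQ')\le20M^2na_j^2\qquad(j<d). \tag{13}$$

**Step 4: the probability for a fixed direction.** Put $w=W_i^\top v$. Condition on the other blocks, on $G_i$ and on $(I-vv^\top)W_i$. This fixes $Q'$ and $K$, while $w$ remains standard Gaussian. If (13) fails, $\mathcal E_v$ has conditional probability zero, so assume that it holds.

Let the columns of $V$ be an orthonormal basis of the row space of $P'$. By (12), $V^\top z$ lies in an ellipsoid with shape matrix $s'V^\top(2K+s'I)V$. By interlacing and (13), the volume of this ellipsoid is at most
$$\omega_d\,(s')^{(d+1)/2}\prod_{j<d}\big(CM^2na_j^2\big)^{1/2}.$$
The map $w\mapsto V^\top z$ is affine, with Jacobian $\prod_j\sigma_j(P')\ge\prod_j(na_j/5)$. Thus, on $\mathcal E_v$, the vector $w$ lies in a fixed set of volume at most $\omega_d(CMa)^d\tau^{(d+1)/2}$.

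Let $\zeta^2=\|(I-vv^\top)W_i\|^2+\|G_i\|_F^2/m$, which is fixed by the conditioning and is at most $\xi_i^2$. On $\mathcal E_v$ we have $t^2<\xi_i^2\le\|w\|^2+\zeta^2$. At such points, the density of $w$ is at most $e^{-\beta\|w\|^2}\le e^{\beta\zeta^2-\beta t^2}$. Integrating and using (9),
$$\mathbb P(\mathcal E_v)\le\omega_d\,(CMa)^d\,\tau^{(d+1)/2}\,e^{C_\varepsilon d-\beta t^2}. \tag{14}$$

**Step 5: conclusion.** By Fubini's theorem, (11) and (14) give
$$\mathbb P(\mathcal E)\le\tau\,\omega_d\,(CM^3a)^d\,e^{C_\varepsilon d-\beta t^2}.$$
We have $\omega_d\le(C/\sqrt d)^d$ and $M^3a/\sqrt d\le8(t/\sqrt d)^3$. Therefore
$$\mathbb P(\mathcal E)\le\tau\exp\big(C_\varepsilon d+3d\log(t/\sqrt d)-\beta t^2\big).$$
When $a^2/d$ is large enough in terms of $\varepsilon$, the first two terms in the exponent sum to at most $\varepsilon t^2/4$ for every $t\ge a/2$. Since $\beta-\varepsilon/4=(1-\varepsilon)/2$, the lemma follows. ∎

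## C Proof of Theorem 4

Put $\eta=n^{-1/5}$. For a matrix $[U\ u]\in\mathbb R^{m\times(d+1)}$ with orthonormal columns, define
$$T_i=\big(A_iUU^\top A_i^\top+\eta^2I\big)^{-1/2},\qquad\psi_i(U,u)=\min\big\{u^\top A_i^\top T_iA_iu,\ d/\eta\big\}.$$
By (2), with probability at least $1-e^{-nd/2}$ we have $\|D\|\le\sqrt n(a_1+3\sqrt d)$. Under either (a) or (b), this bound is at most $n$.

**Step 1: a consequence of rank $d$.** Suppose that $\|D\|$ satisfies this bound and that a solution $SS^\top$ has $S\in\mathbb R^{nd\times d}$. Then $Q=D^\top S$ has $d$ columns, and $\|Q\|\le n(a_1+3\sqrt d)$.

Choose $U$ whose range contains that of $Q$. Since $m>d$, there is a unit vector $u$ orthogonal to that range. From $QQ^\top\preceq\|Q\|^2UU^\top$ we get $\Lambda_i^{-1}\succeq T_i/\|Q\|$. Testing (4) against $u$ gives
$$\frac1n\sum_{i=1}^n\psi_i(U,u)\le a_1+3\sqrt d. \tag{15}$$

**Step 2: a uniform law of large numbers.** When $\|D\|\le n$, each $\psi_i$ is $n^C$-Lipschitz in $(U,u)$. The set of frames $[U\ u]$ has an $n^{-C}$-net with at most $\exp(Cn^{1/5}\log n)$ points. Also $0\le\psi_i\le n^{3/10}$.

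By Hoeffding's inequality, at a fixed net point the empirical mean falls more than one below its expectation with probability at most $\exp(-2n^{2/5})$. Hence, with probability at least $1-e^{-n^{1/3}}$, the bound on $\|D\|$ holds and
$$\inf_{U,u}\frac1n\sum_i\psi_i(U,u)\ge\inf_{U,u}\mathbb E\psi_1(U,u)-2 .$$
To contradict (15), it suffices to show that $\mathbb E\psi_1(U,u)\ge a_1+6\sqrt d$ for every frame.

**Step 3: reduction to an inverse Gaussian matrix.** Put $Z=A_1U$. This is a standard Gaussian $d\times d$ matrix plus a mean $Z_0$ with $\|Z_0\|\le a_1$ and $\sigma_d(Z_0)\le a$. The vector $y=A_1u$ is Gaussian with covariance $I$ and is independent of $Z$.

Given $Z$, the variable $y^\top T_1y$ has mean at least $\operatorname{tr}T_1$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $\operatorname{tr}T_1/2$ with probability at least $1/12$. Since $\operatorname{tr}T_1\le d/\eta$,
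$$\mathbb E\psi_1\ge\frac1{24}\,\mathbb E\operatorname{tr}T_1\ge c\,\mathbb E\min\big\{\|Z^{-1}\|_F,\ 1/\eta\big\}. \tag{16}$$
The last inequality follows by considering separately the cases $\sigma_d(Z)\le\eta$ and $\sigma_d(Z)>\eta$.

For a unit vector $v$, let $\rho_v=1/\|Z^{-1}v\|$. This is the distance from $Z^\top v$ to the row space of $(I-vv^\top)Z$. Given the latter matrix, $\rho_v$ is the absolute value of an $N(\mu_v,1)$ variable, with $|\mu_v|\le\|Z_0^\top v\|$. Therefore, for $0<s\le1$,
$$\mathbb P(\rho_v\le s)=\mathbb E\Big[\frac{e^{-\mu_v^2/2}}{\sqrt{2\pi}}\int_{-s}^se^{-x^2/2}\cosh(\mu_vx)\,dx\Big]\ge c\,s\,e^{-\mathbb E\mu_v^2/2},$$
where we used Jensen's inequality. Integrating this tail bound gives, for $h\ge1$,
$$\mathbb E\min\{\|Z^{-1}v\|,\ h\}\ge c\,e^{-\mathbb E\mu_v^2/2}\log h. \tag{17}$$

**Step 4: condition (b).** Choose $v$ with $\|Z_0^\top v\|\le a$. By (16) and (17),
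$$\mathbb E\psi_1\ge c\,e^{-a^2/2}\log n\ge a_1+6\sqrt d,$$
provided the constant in (b) is large enough.

**Step 5: condition (a).** We first show that $\mathbb E\mu_v^2\le C$ for every $v$. Let $\chi_k$ be the supremum of $\mathbb E\rho_v^2=1+\mathbb E\mu_v^2$ in dimension $k$, over unit vectors $v$ and mean matrices of norm at most $a_1$. We always have $\chi_k\le1+a_1^2$.

For $k\ge4$, rotate so that $v=e_1$ and the first row of the mean is a multiple of $e_1^\top$. Write the remaining rows of the random matrix as $[q\ Z']$, where $q\in\mathbb R^{k-1}$ is independent of the square matrix $Z'$. The normal to these rows is proportional to $(1,-Z'^{-1}q)$, so
$$\mu_v^2\le a_1^2\,\|Z'^{-1}q\|^{-2}.$$
Given $q$, the expectation of $\|Z'^{-1}q\|^{-2}$ is at most $\chi_{k-1}\|q\|^{-2}$. A noncentral chi-square variable stochastically dominates a central one, so $\mathbb E\|q\|^{-2}\le1/(k-3)$. For $k\ge d/4+3$, we obtain
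$$\chi_k\le1+\frac{a_1^2}{k-3}\,\chi_{k-1}\le1+\frac{\chi_{k-1}}2 .$$
Iterating from the trivial bound $1+d/8$ gives $\chi_d\le C$. For bounded $d$, the trivial bound already suffices.

Finally, Cauchy–Schwarz gives
$$\min\big\{\|Z^{-1}\|_F,\ 1/\eta\big\}\ge\frac1{\sqrt d}\sum_{j=1}^d\min\Big\{\|Z^{-1}e_j\|,\ \frac1{\eta\sqrt d}\Big\}.$$
Since $1/(\eta\sqrt d)\ge n^{3/20}$, relations (16) and (17) yield $\mathbb E\psi_1\ge c\sqrt d\,\log n$. For $n\ge C$ this is at least $7\sqrt d\ge a_1+6\sqrt d$, which completes the proof. ∎
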